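# Nonparametric homogeneity tests: the price of the unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether two independent samples on the real line, of sizes $n\ge m$, have the same law. The transform which makes the pooled population uniform is unknown, and we determine what this costs. Suppose that the contrast, that is the difference of the two densities after this transform, is completely specified. For bounded contrasts in a Besov ball $B^s_{2\infty}$, $0<s\le1$, we find the worst-case $L_2$ separation rate, up to constants, for all large $n\ge m$. It is attained by rank tests. A known transform would give the rate $m^{-1/2}$. With an unknown transform and $n=m$, the rate is $n^{-7s/(8s+6)}$ for $s\ge5/12$, $n^{-2s/(4s+1)}$ for $1/4\le s\le5/12$, and $n^{-5s/(4s+4)}$ for $s\le1/4$.

We also treat each alternative individually, assuming only that the contrast is bounded, which is automatic for $n=m$. The sample size needed by the best rank test is given by an explicit sum of squared pair correlations, up to one logarithmic factor which cannot be removed. A scan of quadratic rank statistics is optimal up to this factor.

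**Keywords** Homogeneity test, Rank test, Minimax rates, Unequal sample sizes, Quadratic rank statistic.

## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, with $n\ge m$, be two independent i.i.d. samples on $\mathbb R$, with densities $f,g$ and distribution functions $F,G$. The null hypothesis is
$$H_0: f=g .$$
Put $N=n+m$, $p=m/N$ and $H=(1-p)F+pG$. We call
$$\delta=\frac{g-f}{(1-p)f+pg}\circ H^{-1}$$
the **contrast** of $(f,g)$. The variables $H(X_i)$ and $H(Y_i)$ have densities $1-p\delta$ and $1+(1-p)\delta$ on $[0,1]$. A pair $(f,g)$ is thus described by $\delta$, which says how the populations differ, and by the nuisance parameter $H$. We consider the alternative
$$H_1:(f,g)\in\Lambda(\delta)=\{\text{pairs of densities with contrast }\delta\}.$$
If $H$ were known, both hypotheses would be simple, and a bounded contrast would be detected as soon as $\|\delta\|_2\ge Cm^{-1/2}$. Any slower rate is therefore due to the ignorance of $H$ alone.

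Butucea and Tribouley [4] single out the lack of a uniformizing transform as what separates homogeneity from goodness-of-fit testing. They get around it by assuming that $f$ and $g$ are smooth on the scale of measurement. They then recover the goodness-of-fit rate $m^{-2s/(4s+1)}$ of Ingster [14] for the $L_2$ norm. Later minimax results, such as [1] and [15], also assume smoothness on a known scale, and their rates involve only the smaller sample.

The classical way of eliminating $H$ is to use ranks. The most powerful rank test against $\Lambda(\delta)$ goes back to Hoeffding [11] and Lehmann [16], but its statistic is an $N$-fold integral. Along a fixed direction of local alternatives, linear rank statistics are fully efficient (Chernoff and Savage [5], Hájek and Šidák [10]). Ranks also lose nothing in the Bahadur sense at a fixed alternative (Hájek [9]). See [3] for expansions of the power, [2] for estimated scores and [13] for intermediate efficiencies. These results are not uniform over nonparametric classes of low smoothness.

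The closest work to ours is by Diakonikolas, Kane and Nikishkin [8]. They find the sample size $k^{4/5}\epsilon^{-6/5}\vee k^{1/2}\epsilon^{-2}$ for detecting an *unspecified* discrepancy $\epsilon$ over $k$ intervals. Their Ramsey argument for reducing tests to rank tests, and a positivity property of the runs statistic, are also used here.

We present two results which, to our knowledge, are new.

First, we find the separation rate for specified bounded contrasts of smoothness $s\le1$. It depends on both sample sizes and has four zones. The rate $m^{-1/2}$ survives if and only if $n\gtrsim m^{1/s}$. For $n=m$ and $s\le5/12$, exact knowledge of the contrast does not improve the worst-case rate at all.

Second, for every bounded contrast, without any smoothness, we determine the sample size needed by the best rank test up to a logarithmic factor. The rank likelihood ratio involves correlations of all orders between the labels of the ordered observations. We prove that those of order two control all the others, provided that the sample may be read from an arbitrary starting point.

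The procedures are described in Section 2. The results are stated in Section 3 and discussed in Section 4. Upper bounds are proved in Section 5 and lower bounds in Section 6. The control of the likelihood ratio, which serves in both, is postponed to the Appendix.

## 2 Test procedures

All our procedures are randomized rank tests. They use **pooled draws**: we take an unused $Y$ with probability $p$, and an unused $X$ otherwise. If a sample runs out, we accept $H_0$. In the proofs we argue as if the supply were unlimited, and add the probability of running out to the errors. Pooled draws are then i.i.d. with distribution function $H$.

### 2.1 Projection statistics

Let $m'=\lfloor m/2\rfloor$ and $\nu=\lfloor N/4\rfloor+1$. Set aside $X_k,Y_k$ for $k\le m'$. From the other observations make $\nu-1$ pooled draws, called the grid. The probability of running out is at most $4/m$. Let $\iota(x)\in\{0,\dots,\nu-1\}$ be the number of grid points not exceeding $x$.

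Let $(\mathbf e_i)$ be the canonical basis of $\mathbb R^\nu$, and let $\Pi$ be the orthogonal projection on a subspace $\mathcal W$ of dimension at most $d$, where $d\ge1$. Put
$$W_k=\sqrt\nu\,\Pi(\mathbf e_{\iota(Y_k)}-\mathbf e_{\iota(X_k)}),\qquad T=\frac1{m'(m'-1)}\sum_{k\ne l}\langle W_k,W_l\rangle,\qquad D(\mathcal W)=1_{\{T>c_0\sqrt d/m\}} .$$
This is the quadratic statistic of [4], applied to spacing frequencies (see [12]).

For a bandwidth $h$, let $\delta_h$ be the smoothed version of $\delta$ given in (4) below. The *blocks of length $\ell$* are the sets $\{i: b\ell\le i/\nu<(b+1)\ell\}$, $b=0,1,\dots$ We use three subspaces.

- $\mathcal W_1$ is spanned by the restrictions, to the blocks of length $\ell=1\wedge h^2\nu$, of the shifted templates $(\delta_h(i/\nu+kh))_i$. Here $k$ is an integer, $|k|\le1+A/(h\sqrt\nu)$, and $A$ is a constant. We take $d$ of order $1\vee(h\sqrt n)^{-3}$.
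- $\mathcal W_2$ consists of the vectors which are constant on the blocks of length $h$. We take $d=\lceil1/h\rceil$.
- $\mathcal W_3=\mathbb R^\nu$, with $d=\nu$.

Only $\mathcal W_1$ depends on $\delta$.

### 2.2 Scan of quadratic rank statistics

Put $\tau=\sqrt{p(1-p)}$ and $\theta=\tau\delta$, extended by zero outside $[0,1]$. Give the **label** $\xi=(1-p)/\tau$ to a $Y$ and $\xi=-p/\tau$ to an $X$. Under $H_0$, the label of a pooled draw is independent of its position, with mean $0$ and variance $1$. Under $H_1$, given that its image by $H$ is $x$, the label has density $1+\theta(x)\xi$ with respect to the null law. Its mean is then $\theta(x)$.

Let $S_1<S_2<\dots$ be a Poisson process of rate $1$, with $S_0=0$. For $t>0$, a starting point $u\in[0,1]$ and a direction $\sigma=\pm1$, put
$$U_i=u+\sigma S_i/t,\qquad c_{ij}=\mathbb E\,\theta(U_i)\theta(U_j).$$
We define the **pair information** and the **critical size** by
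$$I(t)=\sup_{u,\sigma}\sum_{1\le i<j}c_{ij}^2,\qquad t(\delta)=\inf\{t>0:I(t)\ge1\}. \tag{1}$$
Both also depend on $p$. The Cauchy–Schwarz inequality gives $I(t)\le t^2\|\theta\|_2^4/2$, and $\|\theta\|_2^2\le\mathbb E\xi^2=1$. Hence
$$t(\delta)\ge\sqrt2\,\|\theta\|_2^{-2}\ge\sqrt2. \tag{2}$$

Take $t=t(\delta)$, and choose $u,\sigma,M$ such that $\sum_{i<j\le M}c_{ij}^2\ge1/2$. Form $K$ independent subsamples, each made of a Poisson$(t)$ number of pooled draws. For $x\in\mathbb R$, read the labels $\xi_1,\xi_2,\dots$ of the $k$-th subsample, starting from $x$ in the direction $\sigma$. Complete this list by a fixed sequence of independent null labels. With independent Bernoulli$(q)$ variables $\omega_i$, drawn once for each subsample, put
$$Q_k(x)=\sum_{i<j\le M}\omega_i\omega_j\,c_{ij}\,\xi_i\xi_j .$$
Writing $[\,\cdot\,]_A$ for truncation to $[-A,A]$, the test is
$$D_{\rm scan}=1\quad\text{if and only if}\quad \sup_x\frac1K\sum_{k=1}^K[Q_k(x)]_A>\frac{q^2}4 .$$
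Here $q$ and $A$ are constants, and $K$ is of order $\log t$.

## 3 Theoretical results

### 3.1 Definition of the optimality criterion

The risk of a test $D$, not necessarily based on ranks, is
$$\mathrm{Risk}(D,\delta)=\sup_{f=g}\mathbb P_{f,g}(D=1)+\sup_{(f,g)\in\Lambda(\delta)}\mathbb P_{f,g}(D=0).$$
Let $0<\gamma<1$ and let $\mathcal R$ be a class of contrasts. We say that $r_{n,m}$ is the **rate of testing with known contrast** if there are positive constants $C^*,C_*,m_0$ such that, for $n\ge m\ge m_0$:

1. for each $\delta\in\mathcal R$ with $\|\delta\|_2\ge C^*r_{n,m}$, some test has risk at most $\gamma$;
2. for some $\delta\in\mathcal R$ with $\|\delta\|_2\ge C_*r_{n,m}$, every test has risk at least $\gamma$.

The **rate with unknown contrast** is the usual minimax rate. In 1, the same test must then serve for all $\delta$, and in 2, $\delta$ may depend on the test.

### 3.2 Assumptions

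Throughout, $|\delta|\le B$ for some $B\ge1$. Since $|\delta|\le1/p$ always holds, this is no restriction when the sample sizes are comparable. For arbitrary sizes it holds whenever $g\le B'f$, with $B=2\vee B'$.

For $0<s\le1$ and $R>0$, let $\mathcal R_s$ be the class of these contrasts which satisfy
$$\int_0^{1-v}(\delta(x+v)-\delta(x))^2dx\le R^2v^{2s},\qquad0<v<1 .$$
For $s<1$ this is the Besov condition $B^s_{2\infty}$ of the quadratic problem in [4]. For $s=1$ it is the Sobolev condition. Constants $c,C$ may change from line to line. They depend only on $\gamma$ and $B$, and on $s,R$ when $\mathcal R_s$ is involved.

### 3.3 Main results

Define the continuous non-increasing function
$$d(h)=\begin{cases}1,&h\ge n^{-1/2},\\ (h\sqrt n)^{-3},&n^{-3/4}\le h\le n^{-1/2},\\ h^{-1},&n^{-1}\le h\le n^{-3/4},\\ h^{-4}n^{-3},&h\le n^{-1}.\end{cases}$$
Let $h^*$ and $r^*_{n,m}$ be given by
$$m^2(h^*)^{4s}=d(h^*),\qquad r^*_{n,m}=(h^*)^s. \tag{3}$$
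The four cases give the four zones of Table 1.

| Zone | Sample sizes | $r^*_{n,m}$ | Subspace | Case $n=m$ |
|---|---|---|---|---|
| I | $n\ge m^{1/s}$ | $m^{-1/2}$ | $\mathcal W_1$ | $n^{-1/2}$, for $s=1$ |
| II | $m^{8/(12s+3)}\le n\le m^{1/s}$ | $(m^4n^3)^{-s/(8s+6)}$ | $\mathcal W_1$ | $n^{-7s/(8s+6)}$, for $\frac5{12}\le s\le1$ |
| III | $m^{2/(4s+1)}\le n\le m^{8/(12s+3)}$ | $m^{-2s/(4s+1)}$ | $\mathcal W_2$ | $n^{-2s/(4s+1)}$, for $\frac14\le s\le\frac5{12}$ |
| IV | $n\le m^{2/(4s+1)}$ | $(m^2n^3)^{-s/(4s+4)}$ | $\mathcal W_3$ | $n^{-5s/(4s+4)}$, for $s\le\frac14$ |

Table 1: Zones, rates and optimal subspaces

**Theorem 1** *There are constants $C^*,m_0$ such that, for $n\ge m\ge m_0$ and $\delta\in\mathcal R_s$ with $\|\delta\|_2\ge C^*r^*_{n,m}$, the rank test $D(\mathcal W)$, with $h=h^*$ and $\mathcal W$ as in Table 1, has risk at most $\gamma$.*

**Theorem 2** *There is a constant $C_*>0$ such that, for all $n\ge m\ge1$, some $\delta\in\mathcal R_s$ with $\|\delta\|_2\ge C_*r^*_{n,m}$ satisfies $\mathrm{Risk}(D,\delta)\ge\gamma$ for every test $D$. It may be chosen with $|\delta|\le1/2$ and $|\delta(x)-\delta(y)|\le R|x-y|^s$.*

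**Corollary 1** *Over $\mathcal R_s$, the rate of testing with known contrast is $r^*_{n,m}$. The rate with unknown contrast is*
$$m^{-2s/(4s+1)}\vee(m^2n^3)^{-s/(4s+4)} .$$
*The two rates coincide in zones III and IV.*

The next theorem concerns a single contrast and requires no regularity.

**Theorem 3** *There are constants $c,C>0$, depending only on $\gamma$ and $B$, such that for all $n\ge m\ge1$ and every contrast $\delta\neq0$ with $|\delta|\le B$:*

*(i) if $N\le c\,t(\delta)$, every test has risk at least $\gamma$;*

*(ii) if $N\ge C\,t(\delta)\log t(\delta)$, the rank test $D_{\rm scan}$ has risk at most $\gamma$.*

*For $n=m$, this applies to every pair $f\ne g$, with constants depending only on $\gamma$. In that case neither bound can be improved in order: the smallest $N$ allowing the risk $\gamma$ is of order $t(\delta)$ along one sequence of contrasts with $t(\delta)\to\infty$, and of order $t(\delta)\log t(\delta)$ along another.*

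## 4 Discussion

Equation (3) is the usual balance for a $\chi^2$ test with $d(h)$ degrees of freedom. Ignoring $H$ thus turns one known direction, oscillating at scale $h$, into $d(h)$ unknown directions.

The zones can be understood as follows. A rank locates an observation on the uniform scale up to $n^{-1/2}$, which is harmless in zone I. The location error changes by less than $h$ over a stretch of length $h^2n$. In zone II there are $(h^2n)^{-1}$ such stretches, each with $(h\sqrt n)^{-1}$ possible shifts, which gives $(h\sqrt n)^{-3}$ directions. In zone III this count exceeds the dimension $h^{-1}$ of all functions at scale $h$. In zone IV the oscillations are finer than the spacings, and only a fraction $(hn)^2$ of their energy is visible, in dimension $n$.

For $n=m$ and $s<1$, the full efficiency of rank tests therefore fails over $\mathcal R_s$ by a power of $n$. For $s<1/4$, consider the Hölder densities $1-\delta/2$ and $1+\delta/2$ on $[0,1]$ given by Theorem 2. A rank test designed for this very pair needs a larger separation than the rate $n^{-2s/(4s+1)}$, which is attained on a known scale without knowing the pair [4].

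If the $X$'s are viewed as a reference sample replacing a known null law, Corollary 1 says how large it must be. The Neyman–Pearson rate requires $n\gtrsim m^{1/s}$. The goodness-of-fit minimax rate requires $n\gtrsim m^{2/(4s+1)}$. Both conditions are also sufficient, given $n\ge m$.

The results concern orders of magnitude, and the constants in the proofs are not meant for practice. We do not treat adaptation to $s$, nor unbounded contrasts with very unequal sample sizes.

## 5 Proof of the upper bounds

Our tests depend only on ranks, so we may assume that $H$ is uniform on $[0,1]$ under both hypotheses. Let $V_1<\dots<V_{\nu-1}$ be the grid, with $V_0=0$ and $V_\nu=1$. Put $J_i=[V_i,V_{i+1})$ and $\Delta_i=\int_{J_i}\delta$.

### 5.1 Mean and variance of the projection statistics

**Lemma 1** *There are constants $c_0,c_1,m_0$ with the following property. If $m\ge m_0$ and $\mu=\nu\|\Pi\Delta\|^2$ is at least $c_1\sqrt d/m$ with probability at least $1-\gamma/2$, then $D(\mathcal W)$ has risk at most $\gamma$.*

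*Proof.* Given the grid, the $W_k$ are i.i.d. with mean $\sqrt\nu\,\Pi\Delta$, so $T$ has mean $\mu$. Both densities are bounded by $1+B$. Hence the second moment matrix of $W_k$ is dominated by $4(1+B)\,\nu\,\Pi\,\mathrm{diag}(|J_i|)\,\Pi$. Put
$$\kappa^2=\|\nu\,\Pi\,\mathrm{diag}(|J_i|)\,\Pi\|_{HS}^2=\nu^2\sum_{i,j}\Pi_{ij}^2|J_i||J_j| .$$
The variance formula for $U$-statistics gives
$$\mathrm{Var}(T\mid\text{grid})\le C(\kappa^2/m^2+\kappa\mu/m).$$
Since $\mathbb E|J_i||J_j|\le2\nu^{-2}$, we have $\mathbb E\kappa^2\le2d$. So $\kappa\le C\sqrt d$ with probability at least $1-\gamma/10$. Under $H_0$ we have $\mu=0$. Chebyshev's inequality concludes, choosing first $c_0$ and then $c_1$ large. ∎

### 5.2 Proof of Theorem 1 – Zones I, II and III

Write $h=h^*$, $r=h^s$ and $\rho=\|\delta\|_2$. By the equivalence between the modulus of continuity and the $K$-functional ([7], Chapter 6, Theorem 2.4), there is an absolutely continuous $\delta_h$ such that
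$$\|\delta-\delta_h\|_2+h\|\delta_h'\|_2\le Ch^s. \tag{4}$$
By truncation we may assume $|\delta_h|\le B$. We extend $\delta_h$ continuously by constants outside $[0,1]$. By the Hardy–Littlewood inequality,
$$\delta_h^*(x)=\sup_{y\ne x}\frac{|\delta_h(y)-\delta_h(x)|}{|y-x|}\qquad\text{satisfies}\qquad h\|\delta_h^*\|_2\le Cr .$$

We construct random points $y_i$ and a random function $\Omega$ with two properties.

(a) On an event of probability at least $1-\gamma/4$, the vector $w=(\delta_h(y_i))_i$ belongs to $\mathcal W$, and $|y_{\iota(x)}-x|\le\Omega(x)$ for all $x\in[0,1]$.

(b) For each $x$, $\mathbb E\,\Omega(x)^2\le Ch^2$, also conditionally on $x$ being a grid point.

*The space $\mathcal W_1$, for $h\ge n^{-3/4}$.* Put $\alpha(x)=\iota(x)/\nu-x$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $\|\alpha\|_\infty\le A/\sqrt\nu$ has probability at least $1-\gamma/4$ for a suitable $A$. For $i$ in block $b$, let $y_i=i/\nu+k_bh$, where $k_bh$ is the multiple of $h$ closest to $-\alpha(b\ell)$. On this event $w\in\mathcal W_1$. Moreover, if $\iota(x)$ is in block $b$,
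$$|y_{\iota(x)}-x|\le h+|\alpha(x)-\alpha(b\ell)|,\qquad|x-b\ell|\le\ell+A/\sqrt\nu\le C\ell .$$
The last inequality uses $h\ge n^{-3/4}$. We take $\Omega(x)=h+\sup_{|y-x|\le C\ell}|\alpha(y)-\alpha(x)|$. The maximal inequality for the uniform empirical process bounds the second moment of this supremum by $C(\ell/\nu+\nu^{-2})\le Ch^2$. Moving one grid point to $x$ changes $\alpha$ by at most $1/\nu$, so (b) holds.

*The space $\mathcal W_2$, for any $h\in[1/n,1]$.* For $i$ in block $b$, let $y_i=V_{i_b}$, where $i_b$ is the first index of the block. Let $\Omega(x)$ be the distance from $x$ to the $(\lceil h\nu\rceil+1)$-th grid point on its left, or to $0$ if there is no such point. Then (a) holds surely, and (b) follows from the moments of uniform order statistics.

Now put $\tilde w(x)=w_{\iota(x)}$. On the event of (a),
$$\|\tilde w-\delta\|_2\le Cr+\|\Omega\delta_h^*\|_2,\qquad\frac{\|w\|^2}\nu\le\frac{B^2}\nu+\frac2\nu\sum_{i=1}^{\nu-1}\big(\delta_h(V_i)^2+\Omega(V_i)^2\delta_h^*(V_i)^2\big).$$
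Note that $1/\nu\le4/m\le4r^2$. By (b) and Markov's inequality, there is a constant $C_2$ such that, with probability at least $1-\gamma/2$,
$$w\in\mathcal W,\qquad\|\tilde w-\delta\|_2\le C_2r,\qquad\|w\|^2/\nu\le C_2(\rho^2+r^2).$$
If $C^*\ge2C_2\vee1$, then $\langle w,\Delta\rangle=\int\tilde w\delta\ge\rho^2/2$. Therefore
$$\mu\ge\frac{\nu\langle w,\Delta\rangle^2}{\|w\|^2}\ge\frac{\rho^2}{8C_2}\ge\frac{(C^*)^2}{8C_2}\,\frac{\sqrt{d(h)}}m .$$
Since $d\le C\,d(h)$, Lemma 1 applies for $C^*$ large.

### 5.3 Proof of Theorem 1 – Zone IV

Here $h\le1/n$ and $\mu=\nu\sum_i\Delta_i^2$. Let $\Theta$ be a primitive of $\delta$. Counting the spacings whose two ends are grid points,
$$\mathbb E\sum_i\Delta_i^2\ge(\nu-1)(\nu-2)\iint_{x<y}(1-y+x)^{\nu-3}(\Theta(y)-\Theta(x))^2\ge cn^2\iint_{|x-y|\le1/n}(\Theta(y)-\Theta(x))^2 .$$
The last integral is at least $2/n$ times the squared $L_2$ distance from $\Theta$ to the functions which are constant on $n$ equal cells. This distance can only decrease if we refine the cells to a length $h'\in[h/2,h]$.

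Let $\bar\delta$ be the average of $\delta$ on the refined cells. By (4) and Poincaré's inequality, $\|\delta-\bar\delta\|_2\le Cr$. On each cell, $\Theta$ is the sum of an affine function of slope $\bar\delta$ and of a primitive of $\delta-\bar\delta$. For $C^*$ large, the distance is thus at least
$$h'\|\bar\delta\|_2/\sqrt{12}-h'\|\delta-\bar\delta\|_2\ge ch\rho .$$
By (3), $h^{2+2s}=m^{-1}n^{-3/2}$. We obtain
$$\mathbb E\mu\ge cn^2h^2\rho^2\ge c(C^*)^2\sqrt n/m .$$

Removing one grid point changes $\mu$ by at most $\nu B^2$ times the squared length of the merged spacing. This length has fourth moment at most $C\nu^{-4}$. The Efron–Stein inequality gives $\mathrm{Var}\,\mu\le C/n\le Cn/m^2$. Chebyshev's inequality and Lemma 1, with $d=\nu$, end the proof. ∎

### 5.4 Proof of Theorem 3 (ii)

Part (i), proved in Section 6, and the consistency of the Kolmogorov–Smirnov test show that $t(\delta)<\infty$.

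For an independent copy $U'$ of $U$, the sum in (1) is the expectation of $\sum_{i<j}\theta(U_i)\theta(U_j)\theta(U_i')\theta(U_j')$. This is a functional of two Poisson processes of rate $t$ on $[0,1]$, bounded by $B^4$ times the square of their number of points. Its expectation is therefore continuous in $t$, uniformly in $u$ and $\sigma$. So $I(t)=1$ at $t=t(\delta)$, and the choices of Section 2.2 are possible.

Let $Q=Q_1(u)$. Its means under the two hypotheses are $\mathbb E_0Q=0$ and $\mathbb E_1Q=q^2\sum_{i<j\le M}c_{ij}^2\ge q^2/2$. The following lemma is proved in the Appendix.

**Lemma 2** *There are $q\in(0,1)$ and $C$, depending only on $B$, such that $I(t)\le1$ implies $\mathbb E_0Q^2\vee\mathbb E_1Q^2\le C$.*

Truncation changes each mean by at most $C/A$, which is at most $q^2/8$ for $A$ large.

Under $H_1$, take $x=u$. Hoeffding's inequality bounds the probability of accepting by $e^{-cK}$.

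Under $H_0$, condition on the positions of the draws. For each $x$, the $Q_k(x)$ are i.i.d. with the null law of $Q$. They depend on $x$ only through its place among the draws, and the mean number of places is $Kt+1$. The probability of rejecting is thus at most $(Kt+1)e^{-cK}$.

By Markov's inequality, the probability of running out is at most $2Kt/N$. In view of (2), the choice $K=\lceil C\log t\rceil$ ends the proof. ∎

## 6 Proof of the lower bounds

We first reduce the problem to rank tests, by the argument of [8].

**Lemma 3** *For every $\delta$, the infimum of $\mathrm{Risk}(D,\delta)$ over all tests equals its infimum over randomized rank tests.*

*Proof.* Fix $D$ and $\epsilon>0$. Divide $[0,1]$ into $K$ equal cells. For $K$ large, replacing $\delta$ by its cell averages changes the law of the uniformized samples by at most $\epsilon$ in total variation. Also, two observations share a cell with probability at most $\epsilon$.

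Let $v$ be an arrangement of $n$ letters $X$ and $m$ letters $Y$, and let $z_1<\dots<z_N$ be integers. Draw the $i$-th observation uniformly on $[z_i,z_i+1)$, assign it to the sample $v_i$, and put each sample in random order. Let $\phi_v(z)$ be the probability that $D$ then rejects. By Ramsey's theorem, there is an infinite set of integers on which each $\phi_v$ is within $\epsilon$ of a constant $\bar\phi_v\in[0,1]$.

Map the $K$ cells, increasingly and affinely, onto unit intervals starting at $K$ points of this set. This map preserves the contrast. For the images of the null and of the alternative pair, the rejection probability of $D$ is within $O(\epsilon)$ of that of the rank test which rejects with probability $\bar\phi_v$. ∎

The main tool is the next lemma, proved in the Appendix.

**Lemma 4** *For all $n\ge m\ge1$ there is $t\in[2N,CN]$, not depending on $\delta$, with the following property. Let $|\delta|\le B$, and extend $\theta$ to $\mathbb R$ either by zero or by periodicity. If*
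$$\tilde I=\sup_{u,\sigma}\sum_{i<j\le3t}c_{ij}^2\le1,$$
*then every test has risk at least $\gamma$.*

We also need an identity for adjacent labels; compare equation (1) of [8]. Put $\vartheta(x)=\theta(u+\sigma x/t)$, so that $\theta(U_i)=\vartheta(S_i)$, and let $\Gamma_i=\int_{S_{i-1}}^{S_i}\vartheta$. Then
$$e_i:=c_{i,i+1}=\tfrac12\,\mathbb E\,\Gamma_i^2. \tag{5}$$
Indeed, condition on $S_{i-1}$ and put $\Theta(y)=\int_0^y\vartheta(S_{i-1}+x)dx$. The conditional mean of $\vartheta(S_i)\vartheta(S_{i+1})$ is $\int_0^\infty e^{-y}\Theta\Theta'=\frac12\int_0^\infty e^{-y}\Theta^2$.

### 6.1 Proof of Theorem 2 – Zones II and III

In all zones, we take $t$ from Lemma 4, the periodic extension, $h=h^*$, and $\varepsilon=c_2h^s$ with $c_2$ small. We construct a contrast with
$$\|\delta\|_2=\varepsilon/\sqrt2,\qquad\|\delta\|_\infty\le\sqrt2\,\varepsilon,\qquad\|\delta'\|_\infty\le C\varepsilon/h,\qquad\tilde I\le Cm^2\varepsilon^4/d(h). \tag{6}$$
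The bounds on $\delta$ and $\delta'$ give the Hölder condition. By (3), the last bound equals $Cc_2^4$. So (6) and Lemma 4 prove the theorem. Recall that $t\asymp n$ and $\tau^2\le m/n$.

In zones II and III, $w=hn$ lies in $[1,\sqrt n]$. Let $W$ be the power of two in $(w/2,w]$, and let $K=\lceil n/w^2\rceil$. The Rudin–Shapiro signs $\zeta_l=\pm1$ satisfy $|\sum_{l=W}^{2W-1}\zeta_le^{\mathrm ilx}|\le\sqrt{2W}$ for all $x$ [17]. Put
$$\delta(x)=\frac\varepsilon{\sqrt W}\sum_{l=W}^{2W-1}\zeta_l\cos(2\pi Klx).$$
Since $KW\asymp1/h$, the first three relations in (6) hold, the third by Bernstein's inequality.

The function $\vartheta$ has period $P=t/K\asymp w^2$, and
$$\vartheta(x)=\sum_{W\le|l|<2W}\beta_le^{\mathrm ix/\lambda_l},\qquad\lambda_l=\frac P{2\pi l},\qquad|\beta_l|^2=\frac{\tau^2\varepsilon^2}{4W}.$$
The $\lambda_l$ satisfy $|\lambda_l|\le Cw$, and they are at distance at least $c$ from each other. With $z_l=(1-\mathrm i/\lambda_l)^{-1}$, the independence of the increments of $S$ gives
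$$c_{i,i+j}=\sum_lb_lz_l^j,\qquad b_l=\beta_l\,\mathbb E\big[\vartheta(S_i)e^{\mathrm iS_i/\lambda_l}\big].$$
Summing a geometric series,
$$\sum_{j\ge1}(z_l\bar z_k)^j=\frac{\lambda_l\lambda_k}{1+\mathrm i(\lambda_l-\lambda_k)} .$$
Consequently, bounding $e^{-y}1_{\{y>0\}}$ by $e^{-|y|}$ and using the separation of the $\lambda_l$,
$$\sum_{j\ge1}c_{i,i+j}^2=\int_0^\infty e^{-y}\Big|\sum_lb_l\lambda_le^{-\mathrm i\lambda_ly}\Big|^2dy\le\sum_{l,k}\frac{2|b_l\lambda_l||b_k\lambda_k|}{1+(\lambda_l-\lambda_k)^2}\le Cw^2\sum_l|b_l|^2 .$$

Let $\varphi_i$ be the density of $S_i$ modulo $P$. The density of $S_i$ is unimodal and bounded by $C/\sqrt i$, so $\varphi_i\le1/P+C/\sqrt i$. By Bessel's inequality,
$$\sum_l\big|\mathbb E\,\vartheta(S_i)e^{\mathrm iS_i/\lambda_l}\big|^2\le P\int_0^P\vartheta^2\varphi_i^2\le C\tau^2\varepsilon^2\big(1+w^2/\sqrt i\big).$$
Summing over $i\le3t$, we obtain, uniformly in $u$ and $\sigma$,
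$$\tilde I\le C\tau^4\varepsilon^4(nw+w^3\sqrt n)\le Cm^2\varepsilon^4\big(h+(h\sqrt n)^3\big).$$
In these two zones $1/d(h)=h\vee(h\sqrt n)^3$, and (6) follows.

### 6.2 Proof of Theorem 2 – Zones I and IV

In zone I, take $\delta(x)=\varepsilon\cos(2\pi x)$. Then $|c_{ij}|\le\tau^2\varepsilon^2$, so $\tilde I\le Cm^2\varepsilon^4$.

In zone IV, take $\delta(x)=\varepsilon\cos(2\pi Kx)$ with $K=\lceil1/h\rceil$. Put $\lambda=t/(2\pi K)\le Chn$. By (5), $c_{i,i+1}\le2\tau^2\varepsilon^2\lambda^2$. Conditioning on $S_i$ gives $c_{i,i+j}^2\le\tau^4\varepsilon^4(1+\lambda^{-2})^{-j}$, and the sum of these bounds over $j\ge2$ is at most $\tau^4\varepsilon^4\lambda^4$. Hence
$$\tilde I\le Cn\tau^4\varepsilon^4(hn)^4\le Cm^2\varepsilon^4h^4n^3 .$$
This is (6) in both cases. ∎

### 6.3 Proof of Corollary 1

Only the rate with unknown contrast remains. In zone IV, the test of Theorem 1 does not use $\delta$. Outside zone IV, $h=m^{-2/(4s+1)}$ is at least $1/n$. The proof in Section 5.2 then applies to $\mathcal W_2$, with $1/h$ in place of $d(h)$.

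The lower bound in zone IV is Theorem 2. For the term $m^{-2s/(4s+1)}$ we use Ingster's prior [14], with $H$ uniform. Let $\delta$ be a sum of about $1/h$ disjoint smooth bumps of mean zero, width $h$ and height $c_2h^s$, with independent random signs. For an independent copy $\delta'$, the second moment of the likelihood ratio is
$$\mathbb E(1+p^2\langle\delta,\delta'\rangle)^n(1+(1-p)^2\langle\delta,\delta'\rangle)^m\le\mathbb E\,e^{nm\langle\delta,\delta'\rangle/N}\le e^{Cc_2^4m^2h^{4s+1}} .$$
This is close to $1$ for $c_2$ small. ∎

### 6.4 Proof of Theorem 3 (i) and of the sharpness of both bounds

If $N\le c\,t(\delta)$ with $c$ small, the number $t$ of Lemma 4 is less than $t(\delta)$. Then $\tilde I\le I(t)<1$, which proves (i).

Let now $n=m$. For $\delta=\varepsilon\cos(2\pi x)$ with $\varepsilon\to0$, Theorem 1 with $s=1$ shows that $N$ of order $\varepsilon^{-2}$ suffices. By (2), this is at most of order $t(\delta)$.

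Next take $\theta=1$ on $(\frac12-w,\frac12]$, $\theta=-1$ on $(\frac12,\frac12+w]$, and $\theta=0$ elsewhere, with $w\to0$. Start from $u=\frac12-w$. If $tw$ is a large enough constant, then $c_{ij}\ge1/2$ for $i<j\le4$. With (2), this gives $t(\delta)\asymp1/w$.

Consider the ordered labels of $K=\lfloor\log(1/w)/(24w)\rfloor$ pooled draws. Their $\chi^2$ divergence from the null law is
$$\mathbb E\prod_{i\le K}\big(1+\theta(U_{(i)})\theta(U'_{(i)})\big)-1,$$
for two independent ordered uniform samples. Let $k$ be the number of $U_{(i)}$ in the support of $\theta$. The product is at most $2^k$. It equals $1$ unless one of the $k$ corresponding $U'_{(i)}$ is also in the support, and each of them is there with probability at most $Cw\sqrt K$. The divergence is therefore at most
$$Cw\sqrt K\,\mathbb E4^k\le Cw\sqrt Ke^{6Kw}\longrightarrow0 .$$
With probability tending to one, the draws contain at least $K/4$ observations from each sample. By Lemma 3, all tests have risk tending to one when $n=m\le K/4$. Finally, $K\asymp t(\delta)\log t(\delta)$. ∎

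## 7 Appendix. Control of the likelihood ratio

Here $\theta$ is extended by zero or by periodicity, and the constants $C$ depend only on $B$. Let $U,U'$ be independent sequences as in Section 2.2, with the same $t$ and $\sigma$ but possibly different starting points. Primes denote quantities attached to $U'$. Put $x_i=\theta(U_i)\theta(U_i')$. The number $1+x_i$ is the null expectation of the product of two label densities, so it is nonnegative.

When the starting points agree, the second moment of the likelihood ratio of a set of labels is $\mathbb E\prod(1+x_i)$. For rough contrasts, $\sum x_i^2$ can be large although the ranks carry almost no information. We therefore hide most of the labels, and average $\theta$ between hidden points before expanding the product.

### 7.1 Averaging over segments

Fix *cuts* $0=i_0<i_1<\dots<i_J$ and a set $\mathcal L\subset\{1,\dots,i_J\}$ of *marked* indices, none of which is a cut. Segment $r$ consists of the $k_r$ indices strictly between $i_{r-1}$ and $i_r$. Its marked indices form the set $\mathcal L_r$. We assume that $k_r\ge3$ whenever $\mathcal L_r\ne\emptyset$.

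Given the cut points $U_{i_r}$, the segments are independent ordered uniform samples. For $E\subset\mathcal L_r$, let $\bar\theta_E$ be the conditional mean of $\prod_{i\in E}\theta(U_i)$. Given the cut points of both sequences, the conditional mean of $\prod_{i\in\mathcal L}(1+x_i)$ is
$$Z=\prod_{r\le J}(1+y_r),\qquad y_r=a_r+b_r\ge-1,$$
where
$$a_r=\sum_{j\in\mathcal L_r}\bar\theta_{\{j\}}\bar\theta'_{\{j\}},\qquad b_r=\sum_{E\subset\mathcal L_r,\ |E|\ge2}\bar\theta_E\bar\theta'_E .$$

**Lemma 5** *We have*
$$\mathbb E\Big(\sum_ra_r\Big)^2\le\sum_{i<j,\ i,j\in\mathcal L}(c_{ij}^2+c_{ij}'^2)+\sum_r\mathbb Ea_r^2, \tag{7}$$
$$\mathbb E(a_r^2+|b_r|+b_r^2)\le C^{k_r}1_{\{\mathcal L_r\ne\emptyset\}}\sum_l(e_l^2+e_l'^2), \tag{8}$$
*where the last sum is over the $l\le\max\mathcal L+1$ such that $l$ and $l+1$ are in segment $r$.*

*Proof.* For $r<r'$, conditional independence gives $\mathbb Ea_ra_{r'}=\sum_{i\in\mathcal L_r,\,j\in\mathcal L_{r'}}c_{ij}c'_{ij}$. This proves (7).

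For (8), let $j\in\mathcal L_r$. Choose three consecutive indices $l,l+1,l+2$ of the segment, one of which is $j$. Condition on all the other points. Put $L=S_{l+3}-S_{l-1}$ and $\Theta(y)=\int_0^y\vartheta(S_{l-1}+x)dx$. The conditional density of $S_j$ is a polynomial bounded by $3/L$, with derivative bounded by $6/L^2$. Integrating by parts, the squared conditional mean of $\vartheta(S_j)$ is at most
$$18\,\Theta(L)^2L^{-2}+72\,L^{-3}\int_0^L\Theta^2 .$$
The variable $L$ is independent of $S_{l-1}$, with density $y^3e^{-y}/6$. Jensen's inequality and (5) give
$$\mathbb E\bar\theta_{\{j\}}^2\le3\,\mathbb E(\Gamma_l+\Gamma_{l+1})^2+12\,\mathbb E\Gamma_l^2\le36(e_l+e_{l+1}). \tag{9}$$

Let now $|E|\ge2$, with smallest element $i$ and largest element $j$. Condition on all the points except $S_i$ and $S_j$.

If $j=i+1$, the conditional mean of $\vartheta(S_i)\vartheta(S_j)$ is the square of the average of $\vartheta$ on $(S_{i-1},S_{i+2})$. So $\mathbb E|\bar\theta_E|=e_i$.

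If $j\ge i+2$, this conditional mean is the product of the averages of $\vartheta$ on $(S_{i-1},S_{i+1})$ and on $(S_{j-1},S_{j+1})$. The length of each of these intervals has density $ye^{-y}$. Dividing by the length turns this density into $e^{-y}$, so that each interval becomes a single step of the Poisson process. Hence
$$\mathbb E|\bar\theta_E|\le B^{|E|-2}\,\mathbb E|\Gamma_i\Gamma_{j-1}|\le B^{|E|-2}(e_i+e_{j-1}). \tag{10}$$

The two sequences are independent, there are at most $2^{k_r}$ subsets $E$, and $|b_r|\le(1+B^2)^{k_r}$. So (9) and (10) give (8). ∎

### 7.2 An inequality for products

The next lemma is in the spirit of Khasminskii's lemma and of the John–Nirenberg inequality. It requires no bound on the increments.

**Lemma 6** *Let $(a_r,b_r)_{1\le r\le J}$ be adapted to a filtration $(\mathcal F_r)$, with $\mathcal F_0$ trivial and $a_r+b_r\ge-1$. Suppose that, for some $\eta\le1/20$ and all $r\ge0$,*
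$$\mathbb E\Big[\Big(\sum_{l>r}a_l\Big)^2+\sum_{l>r}(a_l^2+|b_l|)\ \Big|\ \mathcal F_r\Big]\le\eta^2 .$$
*Then $\mathbb E\prod_r(1+a_r+b_r)\le e^{2\eta}$.*

*Proof.* Put $v_r=\mathbb E[\sum_{l>r}a_l\mid\mathcal F_r]$, so that $|v_r|\le\eta$. The variables $\mu_r=a_r+v_r-v_{r-1}$ are martingale differences. Put
$$G_r=\mu_r^2+a_r^2+|b_r|,\qquad z_r=\mathbb E\Big[\sum_{l>r}G_l\ \Big|\ \mathcal F_r\Big],\qquad\zeta_r=z_r-z_{r-1}.$$
Then $0\le z_r\le\eta^2$ and $\mathbb E[\zeta_r\mid\mathcal F_{r-1}]=-\mathbb E[G_r\mid\mathcal F_{r-1}]$.

Let $\psi(z)=14z-1176z^2$. On $[0,\eta^2]$ we have $7\le\psi'\le14$. The increment of $v_r+\psi(z_r)$ is
$$\epsilon_r=\mu_r-a_r+\psi(z_r)-\psi(z_{r-1}).$$
It satisfies $|\epsilon_r|\le1$ and $\epsilon_r^2\le3(\mu_r^2+a_r^2+196\zeta_r^2)$. Using $e^\epsilon\le1+\epsilon+\epsilon^2$ and $1+a_r+b_r\ge0$, we get
$$\begin{aligned}(1+a_r+b_r)e^{\epsilon_r}&\le1+a_r+\epsilon_r+a_r^2+2\epsilon_r^2+3|b_r|\\&\le1+\mu_r+\psi(z_r)-\psi(z_{r-1})+7G_r+1176\zeta_r^2\\&=1+\mu_r+\psi'(z_{r-1})\zeta_r+7G_r .\end{aligned}$$
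The conditional mean of the last line is at most $1$. Thus $e^{v_r+\psi(z_r)}\prod_{l\le r}(1+a_l+b_l)$ is a nonnegative supermartingale. We conclude since $v_J=z_J=0$ and $v_0+\psi(z_0)\le2\eta$. ∎

### 7.3 Random marks

Let $\omega_1,\omega_2,\dots$ be i.i.d. Bernoulli$(q)$, independent of $U$ and $U'$. Let $i_r$ be the index of the $3r$-th zero, and put $\mathcal L=\{i\le M\wedge i_J:\omega_i=1\}$. Each segment contains two zeros, so $k_r\ge3$ if it contains a mark.

**Lemma 7** *Suppose that $\sum_{i<j\le M+2}c_{ij}^2\le1$ for all $u,\sigma$, and that $U,U'$ have the same starting point. Then, for $q\le q_0(B)$ and every $J$,*
$$\mathbb E(Z-1)^2\le C\sqrt q .$$

*Proof.* The $k_r$ are i.i.d., with $\mathbb P(k_1=2+j)=\binom{j+2}2q^j(1-q)^3$. For arbitrary starting points, sum (8) over $r$ and average over $\omega$. Summing over the possible beginnings of the segment containing $l$, the coefficient of $e_l^2+e_l'^2$ is at most $\mathbb E[k_1C^{k_1}1_{\{k_1\ge3\}}]$. This is at most $C'q$ for small $q$. The first sum in (7) has mean at most $2q^2$. Hence
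$$\mathbb E\Big[\Big(\sum_ra_r\Big)^2+\sum_r(a_r^2+|b_r|+b_r^2)\Big]\le Cq. \tag{11}$$

Let $\mathcal F_r$ be generated by $\omega_1,\dots,\omega_{i_r}$ and by the first $r$ cut points of both sequences. Given $\mathcal F_r$, the construction starts afresh from $U_{i_r}$ and $U'_{i_r}$, with smaller $M$ and $J$. The hypothesis also holds for a new starting point outside $[0,1]$, by periodicity or because $\theta$ vanishes from there on. So (11) holds conditionally on $\mathcal F_r$ for the remaining segments.

Apply Lemma 6 to $(1+y_r)^2=1+2a_r+(2b_r+y_r^2)$. This gives $\mathbb EZ^2\le1+C\sqrt q$. Finally, since the starting points agree,
$$\mathbb E[Z\mid\omega]=\sum_{E\subset\mathcal L}\Big(\mathbb E\prod_{i\in E}\theta(U_i)\Big)^2\ge1 .$$
The result follows. ∎

### 7.4 Proof of Lemma 2

Let $L$ be the likelihood ratio of $\omega$ and of the marked labels among the first $M$. By Lemma 7 with $J=M$, we have $\mathbb E_0L^2=\mathbb EZ\le2$ for $q$ small. Since $\mathbb E_1Q^2\le(\mathbb E_0L^2\,\mathbb E_0Q^4)^{1/2}$, it suffices to bound $\mathbb E_0Q^4$.

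We first show that $\rho_j=\sum_{i\le M,\,i\ne j}c_{ij}^2$ is at most $C\tau^2$. The indices $i=1$ and $i=j\pm1$ contribute at most $3B^4\tau^4$. Split the other indices into four classes modulo $4$. For one class $\mathcal L$, put cuts at $i\pm2$, $i\in\mathcal L$. Each marked segment then has three indices and does not contain $j$. With equal starting points, conditional independence and Lemma 5 give
$$\sum_{i\in\mathcal L}c_{ij}^2=\mathbb E\Big[x_j\sum_ra_r\Big]\le B^2\tau^2\Big(\mathbb E\Big(\sum_ra_r\Big)^2\Big)^{1/2}\le C\tau^2 .$$

Null labels satisfy $\mathbb E\xi^4\le\tau^{-2}$. For vectors $v_j$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_jv_j\xi_j\Big\|^4\le3\Big(\sum_j\|v_j\|^2\Big)^2+\tau^{-2}\sum_j\|v_j\|^4 .$$
Condition on $\omega$. By decoupling ([6], Theorem 3.1.1), the fourth moment of $Q$ is at most a constant times that of the symmetric bilinear form in two independent label sequences. Applying the last inequality to each sequence in turn,
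$$\mathbb E_0Q^4\le C\Big[\Big(\sum_{i<j\le M}c_{ij}^2\Big)^2+\tau^{-2}\sum_{j\le M}\rho_j^2+\tau^{-4}\sum_{i<j\le M}c_{ij}^4\Big].$$
This is bounded, since $\sum c_{ij}^2\le1$, $\rho_j\le C\tau^2$ and $c_{ij}^2\le B^4\tau^4$. ∎

### 7.5 Proof of Lemma 4

Let $q\le q_0\wedge1/4$, $J=\lceil C_1N\rceil$ and $t=6J/(1-q)$. The constants $q$ and $C_1\ge1$ are chosen at the end.

**Step 1. An auxiliary experiment.** Take two independent Bernoulli$(q)$ sequences, each stopped at its $3J$-th zero. Let $K_1,K_2$ be their lengths. Join the first to the reversal of the second, identifying their last zeros. We get a pattern $\omega$ of length $K=K_1+K_2-1$ with $6J-1$ zeros. Given $K$, it is uniform among such patterns.

Make $K$ pooled draws from unlimited samples and order them. Reveal $\omega$ and the labels at the positions where $\omega_i=1$.

Given $K$, the revealed draws form a uniformly chosen subset, so they are themselves i.i.d. pooled draws. The numbers of revealed $X$'s and $Y$'s are negative binomial. Their means are at least $6C_1qn$ and $6C_1qm$, and their variances are at most twice their means. Outside an event of probability at most $C/(C_1q)$, there are at least $n$ and $m$ of them. Random subsampling then produces the ranks of the original problem.

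Let $\mathrm{TV}$ be the total variation distance between the two hypotheses in the auxiliary experiment. We have shown that every rank test has risk at least
$$1-\mathrm{TV}-C/(C_1q). \tag{12}$$

**Step 2. Comparison with Poisson processes.** Given $\omega$, the $\chi^2$ divergence is
$$\chi^2_\omega=\mathbb E\Big[\prod_{\omega_i=1}\big(1+\theta(U_{(i)})\theta(U'_{(i)})\big)\ \Big|\ \omega\Big]-1,$$
for two independent ordered uniform samples of size $K$. Cut at every third zero. Given the cut points, the segments have the same law as in Section 7.1. So $\chi^2_\omega=\mathbb E[Z_1Z_2\mid\omega]-1$, where $Z_1$ is the product $Z$ over the $J$ segments read from $0$ upwards, and $Z_2$ is the product over the $J$ segments read from $1$ downwards.

The variable $K+1$ has mean $t$ and variance $tq/(1-q)$. Hence the event $\mathcal A=\{|K+1-t|\le\sqrt t\}$ has probability at least $1-2q$. On $\mathcal A$, all indices are at most $M=\lfloor2t\rfloor$, and $M+2\le3t$.

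With respect to the first $K_1$ points of a Poisson process of rate $t$, the first $K_1$ order statistics have density
$$\frac{\mathbb P\big(\mathrm{Poisson}(t(1-x))=K-K_1\big)}{\mathbb P\big(\mathrm{Poisson}(t)=K\big)}\,1_{\{x\le1\}},$$
where $x$ is the last of these points. Since $K-K_1\ge3J-1\ge t/4$, Stirling's formula bounds this ratio on $\mathcal A$ by an absolute constant. The same holds from the other end.

Lemma 7 therefore gives $\mathbb E[1_{\mathcal A}(Z_k-1)^2]\le C\sqrt q$ for $k=1,2$. Write
$$Z_1Z_2-1=(Z_1-1)+(Z_2-1)+(Z_1-1)(Z_2-1).$$
The Cauchy–Schwarz inequality yields $\mathbb E[1_{\mathcal A}\chi^2_\omega]\le Cq^{1/4}$. The pattern has the same law under both hypotheses, so
$$\mathrm{TV}\le2q+Cq^{1/8}.$$

Choose $q$ small, and then $C_1$ large, so that (12) is at least $\gamma$. Lemma 3 extends the bound from rank tests to all tests. ∎
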